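# Mathematical Programs with Vanishing Constraints: Counterexamples and a Short Proof of a Corrected Convergence Theorem for the Butterfly Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of a 2018 paper by Dussault, Haddou and Migot asserts that limits of stationary points of the butterfly relaxation are M-stationary under MPVC-CRSC. We show that this statement is false, and we give a short proof of a corrected one. We keep MPVC-CRSC, the whole family of relaxation functions and the parameter rule, and we add two hypotheses. First, the stationary points must satisfy a sign condition, which is automatic when the relaxed constraint is written with the Kanzow–Schwartz function. Second, either the constraint functions are subanalytic (for instance polynomial or analytic), or the multipliers satisfy a growth condition. Two-variable examples show that neither hypothesis can be deleted. For general continuously differentiable constraints, the sign condition together with MPVC-CPLD is also sufficient.

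**Keywords:** non-linear programming - MPVC - butterfly relaxation - M-stationarity - CRSC - subanalytic functions

**AMS Subject Classification:** 90C30, 90C33, 49M37, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^m$ and $G,H:\mathbb R^n\to\mathbb R^q$ be of class $C^1$. The associated Mathematical Program with Vanishing Constraints is

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\le0,\ \ H(x)\ge0,\ \ G_i(x)H_i(x)\le0\ \ (i=1,\dots,q). \tag{MPVC}
$$

Achtziger and Kanzow [1] introduced this model for structural design. Since it tends to violate the standard constraint qualifications, it is often solved through a sequence of relaxed problems. Four such schemes are compared in [12]. The one of Hoheisel, Kanzow and Schwartz [11], adapted from [13], has an L-shaped feasible set and yields M-stationary limits under a suitable constraint qualification.

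Dussault, Haddou and Migot [8], building on their work on complementarity constraints [9], bend one side of the L to obtain the butterfly relaxation. Their main result, [8, Theorem 6.1], states that a limit of stationary points of the relaxed problems is M-stationary whenever it satisfies the weak condition MPVC-CRSC. We know of no other proof of this statement and of no earlier correction. All our references to [8] concern the version dated February 5, 2018.

**This theorem cannot be proved at full strength, because it is false.** Example 1 refutes it with linear data. That example exploits a sign problem which is easily repaired, but Example 2 refutes the repaired statement too, with $C^\infty$ data. Both examples work for every relaxation function allowed in [8].

We call a stationary point *proper* when the sign problem does not occur (Definition 5.1). We prove that a limit of proper stationary points is M-stationary in each of the following situations:

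- MPVC-CRSC holds and the constraint functions are subanalytic near the limit (Theorem 6.1(a)). This regularity requirement covers all polynomial models, including the truss models of [8].
- MPVC-CRSC holds and the multipliers of the relaxed vanishing constraints do not grow too fast (Theorem 6.1(b)).
- MPVC-CPLD holds (Theorem 6.2).

The argument in [8] tracks normalized multipliers index set by index set, and tries to bound all of them. Here the relaxed KKT equation is read as the KKT equation of one fixed non-linear program, plus one error term. In the subanalytic case, a scalar product with a suitable direction shows that this term tends to zero. No result of [8] is used, and the only non-elementary tools are two standard facts on subanalytic sets.

Several ideas are borrowed. Lemma 4.1 is essentially the argument of Andreani et al. [2, 3] that CRSC implies cone-continuity. The use of such properties for disjunctive constraints is developed in [14]. Lemma 4.2 is a variant of the curve selection argument behind the semismoothness of subanalytic maps and sets, see [6] and [10, Proposition 2.10]. The proof of Theorem 6.2 adapts the argument of [4] that CPLD implies quasinormality.

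Sections 2 and 3 contain the definitions. Section 4 gives the estimates on primal-dual sequences. Section 5 presents the relaxation and the first counterexample, and Section 6 the convergence theorems and the second counterexample.

## 2 Non-linear Programming

Consider finitely many $C^1$ constraints, all active at a point $x^*$:

$$
c_j(x)=0\ \ (j\in E),\qquad c_j(x)\le0\ \ (j\in I). \tag{1}
$$

A vector $y\in\mathbb R^{E\cup I}$ is *admissible* if $y_j\ge0$ for $j\in I$. Set

$$
K:=\Big\{\sum_j y_j\nabla c_j(x^*)\ \Big|\ y\text{ admissible}\Big\},\qquad J:=\{j\in E\cup I\mid-\nabla c_j(x^*)\in K\}.
$$

Thus $K$ is the polar of the linearized cone, $E\subseteq J$, and $x^*$ is a KKT point for the objective $f$ exactly when $-\nabla f(x^*)\in K$.

**Definition 2.1.** *The system (1) satisfies*

*(a) CRSC at $x^*$ [2] if the rank of $\{\nabla c_j(x)\}_{j\in J}$ is constant near $x^*$;*

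*(b) CPLD at $x^*$ if, for every admissible $w\ne0$ with $\sum_jw_j\nabla c_j(x^*)=0$, the family $\{\nabla c_j(x)\}_{j\in\operatorname{supp}w}$ is linearly dependent for all $x$ near $x^*$.*

We shall use the following observation twice:

$$
w\text{ admissible and }-\sum_jw_j\nabla c_j(x^*)\in K\quad\Longrightarrow\quad\operatorname{supp}w\subseteq J. \tag{2}
$$

Indeed, if $l\in I$ and $w_l>0$, adding the vector $\sum_{j\ne l}w_j\nabla c_j(x^*)\in K$ gives $-w_l\nabla c_l(x^*)\in K$.

## 3 MPVC: Stationarity and Constraint Qualifications

Let $x^*$ be feasible for (MPVC), and let $\mathcal I_g:=\{i\mid g_i(x^*)=0\}$. As in [8], we split $\{1,\dots,q\}$ into $\mathcal I^{-+},\mathcal I^{0+},\mathcal I^{-0},\mathcal I^{00},\mathcal I^{+0}$. The first superscript is the sign of $G_i(x^*)$ and the second is that of $H_i(x^*)$.

**Definition 3.1.** *The point $x^*$ is W-stationary if*

$$
\nabla f+\sum_{i\in\mathcal I_g}\lambda_i^g\nabla g_i+\sum_{i=1}^m\lambda_i^h\nabla h_i+\sum_{i\in\mathcal I^{0+}\cup\mathcal I^{00}}\lambda_i^G\nabla G_i-\sum_{i\in\mathcal I^{-0}\cup\mathcal I^{00}\cup\mathcal I^{+0}}\lambda_i^H\nabla H_i=0
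$$

*at $x^*$, for some multipliers with $\lambda^g\ge0$, $\lambda^G\ge0$ and $\lambda_i^H\ge0$ on $\mathcal I^{-0}$. It is M-stationary if they can also be chosen with $\lambda_i^G\lambda_i^H=0$ on $\mathcal I^{00}$.*

Each partition $\mathcal I^{00}=A\cup B$ gives a system of the form (1), made of the active constraints of the program $MNLP_{A,B}(x^*)$ of [8]:

$$
\begin{aligned}
&g_i\le0\ \ (i\in\mathcal I_g),\qquad G_i\le0\ \ (i\in\mathcal I^{0+}\cup A),\qquad -H_i\le0\ \ (i\in\mathcal I^{-0}),\\
&h=0,\qquad H_i=0\ \ (i\in\mathcal I^{+0}\cup B).
\end{aligned} \tag{3}
$$

For $i\in\mathcal I^{00}$, only one of $G_i$ and $H_i$ appears in (3). Hence $x^*$ is M-stationary as soon as it is a KKT point for one of these systems.

**Definition 3.2** ([8])**.** *MPVC-CRSC holds at $x^*$ if every system (3) satisfies CRSC at $x^*$.*

**Remark 3.1.** Two other statements of [8], not needed below, concern MPVC-wGCQ, that is, Guignard's condition for every system (3).

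Theorem 4.1 of [8] says that a local minimizer satisfying MPVC-wGCQ is M-stationary. This follows from the standard device of restricting to one piece of the feasible set (compare [5]). For $A=\emptyset$, the solutions of (3) near $x^*$ are feasible for (MPVC). So $x^*$ is a local minimizer on (3), hence a KKT point for (3), hence M-stationary.

Theorem 4.2 of [8] says that MPVC-wGCQ is the weakest condition with this property. This is false. Take the single pair $G=x_1^2$, $H=x_2$ on $\mathbb R^2$. The $x_1$-axis is feasible, so any $f$ with a constrained local minimum at $0$ has $\partial_1f(0)=0$, and $0$ is M-stationary with $\lambda^G=0$. Yet for $A=\{1\}$ the system is $x_1^2\le0$, which violates Guignard's condition.

## 4 Estimates for Primal-Dual Sequences

In this section we consider the system (1), a sequence $x^k\to x^*$ and admissible vectors $y^k$. We write

$$
v^k:=\sum_jy_j^k\nabla c_j(x^k),\qquad\rho_k:=\sum_{j:\ c_j(x^k)\ne0}|y_j^k|.
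$$

Fix $J_0\subseteq J$ such that $\{\nabla c_j(x^*)\}_{j\in J_0}$ is a basis of $\operatorname{span}\{\nabla c_j(x^*)\}_{j\in J}$. Under CRSC, $\{\nabla c_j(x^k)\}_{j\in J_0}$ is then a basis of $V_k:=\operatorname{span}\{\nabla c_j(x^k)\}_{j\in J}$ for large $k$.

### 4.1 Passing to the Limit under CRSC

**Lemma 4.1.** *Under CRSC, $y_j^k=O(\|v^k\|)$ for every $j\notin J$. Moreover, if $v^k\to v$, then $v\in K$.*

*Proof.* For large $k$ we can write

$$
v^k=\sum_{j\in J_0}z_j^k\nabla c_j(x^k)+\sum_{j\notin J}y_j^k\nabla c_j(x^k). \tag{4}
$$

We claim that the coefficients in (4) are $O(\|v^k\|)$. Otherwise, dividing by their norm and passing to the limit along a subsequence gives $(\bar z,\bar y)\ne0$ with $\bar y\ge0$ and

$$
-\sum_{j\notin J}\bar y_j\nabla c_j(x^*)=\sum_{j\in J_0}\bar z_j\nabla c_j(x^*).
$$

The right-hand side lies in $K$, since $\pm\nabla c_j(x^*)\in K$ for $j\in J$. So $\bar y=0$ by (2), and then $\bar z=0$ by linear independence. This contradiction proves the claim.

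If $v^k\to v$, the coefficients in (4) are therefore bounded, and a convergent subsequence gives $v\in K$. □

### 4.2 A Multiplier Bound for Subanalytic Constraints

A function is *subanalytic near $x^*$* if its graph over some closed cube centered at $x^*$ is a globally subanalytic set. Real-analytic functions and semialgebraic functions have this property. We use two standard facts, see [7] and [15].

- **Stability.** A set defined from globally subanalytic sets and polynomial inequalities, using finitely many Boolean operations and quantifiers over real variables, is globally subanalytic. In particular, derivatives of globally subanalytic functions are globally subanalytic.
- **Curve selection** [15, Lemma 2.2.3]. If $z$ lies in the closure of a globally subanalytic set $Y$, there is an arc $\gamma$, analytic on $[0,\varepsilon)$, with $\gamma(0)=z$ and $\gamma(s)\in Y$ for $s>0$.

**Lemma 4.2.** *Let $u$ be a $C^1$ map, subanalytic near $x^*$, with $u(x^*)=0$. Then there are vectors $d^k$ such that*

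$$
Du(x^k)d^k=u(x^k)+o(\|u(x^k)\|),\qquad\nabla u_j(x^k)^Td^k=0\ \text{ whenever }u_j(x^k)=0. \tag{5}
$$

For affine $u$ one can take $d^k=x^k-x^*$. In general, the segment from $x^*$ is replaced by an arc.

*Proof.* Fix $\eta>0$. Let $Y$ be the set of points $x$ of the open cube for which no $d$ satisfies

$$
\|Du(x)d-u(x)\|\le\eta\|u(x)\|,\qquad\nabla u_j(x)^Td=0\ \text{ whenever }u_j(x)=0. \tag{6}
$$

Since $\eta$ is arbitrary, it suffices to show that $x^*$ is not in the closure of $Y$. Suppose it is. Curve selection, applied to the graph of $u$ over $Y$, gives an arc $\gamma$ with $\gamma(0)=x^*$ and $\gamma(s)\in Y$ for $s>0$, such that both $\gamma$ and $u\circ\gamma$ are analytic.

The map $u$ has no zero on $Y$, because $d=0$ satisfies (6) at a zero. So $u(\gamma(s))=s^\ell a+O(s^{\ell+1})$ with $a\ne0$ and $\ell\ge1$. For $d:=s\gamma'(s)/\ell$, the chain rule gives

$$
Du(\gamma(s))d=s^\ell a+O(s^{\ell+1}).
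$$

Moreover, each $u_j\circ\gamma$ either vanishes identically or has no zero for small $s>0$. Hence $d$ satisfies (6) at $\gamma(s)\in Y$ for small $s>0$, a contradiction. □

**Proposition 4.1.** *Assume that (1) satisfies CRSC at $x^*$ and that the $c_j$ are subanalytic near $x^*$. Suppose that there are numbers $\tau_k>0$ such that*

$$
|c_j(x^k)|\le4\tau_k\ \ (j\in E),\qquad c_j(x^k)\le4\tau_k\ \ (j\in I), \tag{7}
$$

$$
y_j^kc_j(x^k)\ge\tau_k|y_j^k|\quad\text{whenever }c_j(x^k)\ne0. \tag{8}
$$

*Then $\rho_k=O(\|v^k\|)$.*

*Proof.* Apply Lemma 4.2 to $u:=(c_j)_{j\in J}$. Projecting $d^k$ orthogonally onto $V_k$ preserves (5), so we may assume $d^k\in V_k$. The basis $\{\nabla c_j(x^k)\}_{j\in J_0}$ of $V_k$ converges to a linearly independent family, and its scalar products with $d^k$ are $O(\|u(x^k)\|)$. Therefore $d^k=O(\|u(x^k)\|)$.

We first show that $u(x^k)=O(\tau_k)$. Otherwise, along a subsequence, $\tau_k/\|u(x^k)\|\to0$ and $d^k/\|u(x^k)\|\to d$. By (5), $u(x^k)/\|u(x^k)\|$ converges to $e:=Du(x^*)d$, which is thus a unit vector. By (7), $e_j=0$ on $E$ and $e_j\le0$ on $J\cap I$. Given $j\in J$, write $-\nabla c_j(x^*)=\sum_lw_l\nabla c_l(x^*)$ with $w$ admissible. By (2), $w$ is supported in $J$, so

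$$
-e_j=\sum_{l\in J}w_le_l\le0.
$$

Hence $e=0$, a contradiction.

Now (5) and (8) give

$$
\Big(\sum_{j\in J}y_j^k\nabla c_j(x^k)\Big)^Td^k\ \ge\ \big(\tau_k-o(\tau_k)\big)\sum_{j\in J:\ c_j(x^k)\ne0}|y_j^k|.
$$

On the left, the vector in parentheses is $O(\|v^k\|)$ by Lemma 4.1, and $d^k=O(\tau_k)$. So the sum on the right is $O(\|v^k\|)$. Lemma 4.1 gives the same bound for the terms of $\rho_k$ with $j\notin J$. □

## 5 The Butterfly Relaxation

As in [8], let $\theta:\mathbb R\to(-\infty,1]$ be $C^1$, concave and non-decreasing, with $\theta(z)=\theta'(0)z$ for $z\le0$ and $\theta(z)\to1$ as $z\to\infty$. In particular $\theta'(0)>0$. For $t=(t_1,t_2)$ with positive entries, put

$$
F_i(x;t):=H_i(x)-t_2-t_2\,\theta\Big(\frac{G_i(x)-t_2}{t_1}\Big),\qquad\delta:=\theta'(0)\frac{t_2}{t_1}.
$$

The relaxed problem of [8] is

$$
\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\le0,\ \ H_i(x)\ge-t_2,\ \ G_i(x)F_i(x;t)\le0\ \ (i=1,\dots,q). \tag{Bu}
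$$

It is solved for parameters $t_k=(t_{1k},t_{2k})$ such that

$$
t_k\to0,\qquad t_{2k}=o(t_{1k}). \tag{9}
$$

The corresponding values $\delta_k$ of $\delta$ then tend to zero. Since $0\le\theta'\le\theta'(0)$, we have

$$
\nabla F_i=\nabla H_i-\epsilon_i\nabla G_i\ \text{ with }0\le\epsilon_i\le\delta,\qquad|F_i-H_i|\le t_2+\delta|G_i-t_2|. \tag{10}
$$

Since $\theta\le1$ and $\theta(-t_2/t_1)=-\delta$, for $\delta\le1/2$ we also have

$$
H_i\le F_i+2t_2,\qquad\text{and}\qquad H_i\ge F_i+t_2/2\ \text{ if }G_i\ge0. \tag{11}
$$

Theorem 6.1 of [8] asserts the following: if $t_k$ decreases and satisfies (9), if $x^k\to x^*$ are KKT points of (Bu), and if MPVC-CRSC holds at $x^*$, then $x^*$ is M-stationary.

**Example 1.** Take $f=x_1$, $G=x_1$ and $H=x_2$ on $\mathbb R^2$. The gradients of $G$ and $H$ are linearly independent, so MPVC-CRSC holds at the origin. For $\delta<1$,

$$
\nabla(GF)(0)=-t_2(1-\delta)\,(1,0)^T.
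$$

Hence $x^k=0$ is a KKT point of (Bu), with multiplier $1/(t_2(1-\delta))$ for the product constraint. But Definition 3.1 would require $\lambda^G=-1$. The origin is not even W-stationary.

The cause is that $G_iF_i\le0$ also cuts off the region where both factors are negative. The proof in [8] only treats active constraints at which $G_i\ge0$ and $F_i\ge0$. The next definition makes this restriction explicit.

**Definition 5.1.** *A point $x$ is a proper stationary point for the parameter $t$ if*

$$
h=0,\qquad g\le0,\qquad H_i\ge-t_2,\qquad\min(G_i,F_i)\le0\quad(i=1,\dots,q)
$$

*at $x$, and there are multipliers $\lambda^h$ and $\lambda^g,\nu,\mu\ge0$ such that, at $x$,*

$$
\lambda_i^gg_i=0,\qquad\nu_i(H_i+t_2)=0,\qquad\mu_i\min(G_i,F_i)=0\quad\text{for all }i,
$$

$$
\nabla f+\sum_i\lambda_i^g\nabla g_i+\sum_i\lambda_i^h\nabla h_i-\sum_i\nu_i\nabla H_i+\sum_i\mu_i(F_i\nabla G_i+G_i\nabla F_i)=0. \tag{12}
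$$

A KKT point of (Bu) is proper if $G_i,F_i\ge0$ whenever $\mu_i>0$. Properness can also be built into the method. Replace $G_iF_i$ in (Bu) by $\varphi(G_i,F_i)$, where $\varphi$ is the $C^1$ function of Kanzow and Schwartz [13]:

$$
\varphi(a,b):=\begin{cases}ab&\text{if }a+b\ge0,\\-(a^2+b^2)/2&\text{if }a+b<0.\end{cases}
$$

This function has the sign of $\min(a,b)$, and its gradient at any of its zeros is $(b,a)$. So *every* KKT point of the modified problem is proper.

## 6 Convergence of Proper Stationary Points

**Theorem 6.1.** *Let $t_k$ satisfy (9), and let $x^k$ be proper stationary points for $t_k$, with multipliers $(\lambda^{g,k},\lambda^{h,k},\nu^k,\mu^k)$. Suppose that $x^k$ converges to a feasible point $x^*$ at which MPVC-CRSC holds. Assume one of the following:*

*(a) $g,h,G,H$ are subanalytic near $x^*$;*

*(b) $\mu_i^kG_i(x^k)=o(t_{1k}/t_{2k})$ for every $i$.*

*Then $x^*$ is M-stationary.*

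In (a), the functions $f$ and $\theta$ need not be subanalytic, and the multipliers may be unbounded.

*Proof.* Functions are evaluated at $(x^k;t_k)$, and we omit $k$ from the multipliers. By (10), $F_i\to H_i(x^*)$. Take $k$ so large that $\delta_k\le1/2$ and that each of $g_i,G_i,H_i,F_i$ with a non-zero limit has the sign of that limit. After passing to a subsequence, the sets

$$
A:=\{i\in\mathcal I^{00}\mid F_i>0\text{ and }H_i>0\},\qquad B:=\mathcal I^{00}\setminus A
$$

do not depend on $k$. Let $c$ be the system (3) for this partition, and let $K$ be its cone. It suffices to prove that $-\nabla f(x^*)\in K$.

Put $\tau_k:=t_{2k}/2$, $\alpha_i:=\mu_iF_i$ and $\beta_i:=\mu_iG_i$. Properness gives $\alpha_i,\beta_i\ge0$ and, together with (11),

$$
\begin{aligned}
\alpha_i>0&\ \Longrightarrow\ G_i=0,\ F_i>0,\ H_i>0&&\Longrightarrow\ i\in\mathcal I^{0+}\cup A,\\
\beta_i>0&\ \Longrightarrow\ G_i>0,\ F_i=0,\ H_i\ge\tau_k&&\Longrightarrow\ i\in\mathcal I^{+0}\cup B,\\
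\nu_i>0&\ \Longrightarrow\ H_i=-2\tau_k&&\Longrightarrow\ i\in\mathcal I^{-0}\cup\mathcal I^{+0}\cup B.
\end{aligned} \tag{13}
$$

Give the inequality constraints $g_i,G_i,-H_i$ of (3) the multipliers $\lambda_i^g,\alpha_i,\nu_i$. Give the equality constraints $h_i,H_i$ the multipliers $\lambda_i^h,\beta_i-\nu_i$. This defines an admissible vector $y^k$, and hence $v^k$ and $\rho_k$ as in Section 4. By (10) and (13), equation (12) becomes

$$
v^k=-\nabla f(x^k)+r^k,\qquad r^k:=\sum_i\epsilon_i\beta_i\nabla G_i=O\Big(\delta_k\sum_i\beta_i\Big). \tag{14}
$$

By Lemma 4.1, it remains to show that $r^k\to0$. Under (b) this is immediate.

Under (a) we apply Proposition 4.1. Condition (8) follows from (13), $h=0$ and $\lambda_i^gg_i=0$. To check (7), recall that $g\le0$, $h=0$ and $H_i\ge-2\tau_k$, and note that:

- for $i\in\mathcal I^{0+}\cup A$ we have $F_i>0$, so $G_i\le0$;
- for $i\in\mathcal I^{+0}\cup B$ we have $F_i\le0$ or $H_i\le0$, so $H_i\le4\tau_k$ by (11).

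If $\beta_i>0$, then $H_i\ne0$ and $\nu_i=0$ by (13). Therefore

$$
\sum_i\beta_i\le\rho_k=O(\|v^k\|),
$$

and $r^k=o(\|v^k\|)$. Now (14) shows that $v^k$ is bounded, so $r^k\to0$. □

Properness and MPVC-CRSC alone are not sufficient, even for $C^\infty$ data.

**Example 2.** Let $\psi(s):=e^{-1/s^2}\sin(\pi/s)$, with $\psi(0):=0$. On $\mathbb R^2$ take

$$
f=x_1,\qquad h=\psi(x_2),\qquad(G_1,H_1)=(x_1,x_2),\qquad(G_2,H_2)=(1,x_2).
$$

At $x^*=0$ we have $\mathcal I^{00}=\{1\}$ and $\mathcal I^{+0}=\{2\}$. For both partitions, the gradients of the equality constraints in (3) span $\{0\}\times\mathbb R$ at every point. The only possible inequality is $x_1\le0$, and its index is not in $J$. Thus MPVC-CRSC holds. The origin is not W-stationary, because the first coordinate in Definition 3.1 reads $1+\lambda_1^G=0$.

For $k\ge2$, let

$$
t_{1k}=k^{-2/3},\qquad t_{2k}=1/k,\qquad x^k=(1/k,1/k).
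$$

This is the rule $t_2=t_1^{3/2}$ used in the experiments of [8]. At $x^k$ we have $h=0$, $H_1=H_2>0$, $F_1=0<G_1$ and $F_2<0$. Moreover $\nabla F_1=(-\delta_k,1)^T$ and $\psi'(1/k)\ne0$. Choose

$$
\mu_1=\frac{k}{\delta_k},\qquad\lambda^h=-\frac1{\delta_k\psi'(1/k)},\qquad\mu_2=\nu_1=\nu_2=0.
$$

Then (12) is the identity

$$
\begin{pmatrix}1\\0\end{pmatrix}-\frac1{\delta_k}\begin{pmatrix}0\\1\end{pmatrix}+\frac1{\delta_k}\begin{pmatrix}-\delta_k\\1\end{pmatrix}=0.
$$

So the points $x^k$ are proper, they are KKT points of both (Bu) and its Kanzow–Schwartz form, and they converge to the origin.

This example locates a second gap in [8]. Theorem 4.5 there requires linearly independent gradients, and independence is obtained by changing the multipliers. That change need not preserve the sign conditions on the limits of the *normalized* multipliers. Here the coefficient of $\nabla G_1$ is $-1$, which is negligible compared with $1/\delta_k$. Once the terms in $\nabla h$ and $\nabla H_1$ have been cancelled, it is the only coefficient left.

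For general $C^1$ constraints, hypotheses (a) and (b) can be avoided by strengthening the constraint qualification. The assumption below follows directly from the usual MPVC-CPLD [12, Definition 2.5].

**Theorem 6.2.** *Let $t_k$ satisfy (9), and let $x^k$ be proper stationary points for $t_k$ that converge to a feasible point $x^*$. If every system (3) satisfies CPLD at $x^*$, then $x^*$ is M-stationary.*

*Proof.* Define $c$ and $y^k$ as in the previous proof. The relations (8), (14) and $\sum_i\beta_i\le\rho_k$ were obtained without any constraint qualification. By Carathéodory's theorem for cones, we can modify the $y_j^k$ with $c_j(x^k)=0$, preserving admissibility and $v^k$, so that

$$
\{\nabla c_j(x^k)\mid c_j(x^k)=0,\ y_j^k\ne0\}\ \text{ is linearly independent.} \tag{15}
$$

This affects neither (8) nor $\rho_k$. It suffices to show that $y^k=O(\|v^k\|)$. Indeed, (14) then gives $v^k\to-\nabla f(x^*)$, so $y^k$ is bounded and any of its cluster points is a KKT multiplier for (3).

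Suppose the bound fails. Along a subsequence, $y^k/\|y^k\|\to\bar y\ne0$ with $\sum_j\bar y_j\nabla c_j(x^*)=0$. Among the non-zero relations $\sum_jw_j\nabla c_j(x^*)=0$ with $w_j\bar y_j>0$ on $S:=\operatorname{supp}w$, choose one with $S$ minimal. Every proper subfamily of $\{\nabla c_j(x^*)\}_{j\in S}$ is independent, since otherwise subtracting a suitable multiple of its relation from $w$ would reduce $S$.

By CPLD, $c_S:=(c_j)_{j\in S}$ therefore has constant rank $|S|-1$ near $x^*$. By the constant rank theorem, it maps a neighborhood of $x^*$ into a $C^1$ hypersurface of $\mathbb R^S$ with normal $w$ at $0$. Hence

$$
\sum_{j\in S}w_jc_j(x^k)=o(\|c_S(x^k)\|).
$$

For large $k$, $y_j^k$ has the sign of $w_j$ on $S$. By (8), the left-hand side then equals $\sum_{j\in S}|w_j||c_j(x^k)|$. Thus $c_S(x^k)=0$ for large $k$, and the dependence of $\{\nabla c_j(x^k)\}_{j\in S}$ contradicts (15). □

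## 7 Conclusion

MPVC-CRSC alone does not ensure that the butterfly relaxation converges to an M-stationary point. When the relaxed constraint is written with the Kanzow–Schwartz function, the conclusion of [8, Theorem 6.1] does hold under MPVC-CRSC for subanalytic $C^1$ constraints, and under MPVC-CPLD for all $C^1$ constraints. In both cases the proof consists in showing that the single error term in (14) tends to zero. These results concern exact stationary points of the relaxed problems.

## References

[1] W. Achtziger and C. Kanzow. Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. *Mathematical Programming*, 114(1):69–99, 2008.

[2] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22(3):1109–1135, 2012.

[3] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM Journal on Optimization*, 26(1):96–110, 2016.

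[4] R. Andreani, J. M. Martínez, and M. L. Schuverdt. On the relation between constant positive linear dependence condition and quasinormality constraint qualification. *Journal of Optimization Theory and Applications*, 125(2), 2005.

[5] M. Benko and H. Gfrerer. New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints. arXiv:1611.08206, 2016.

[6] J. Bolte, A. Daniilidis, and A. Lewis. Tame functions are semismooth. *Mathematical Programming*, 117:5–19, 2009.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[8] J.-P. Dussault, M. Haddou, and T. Migot. Mathematical programs with vanishing constraints: constraint qualifications, their applications and a new regularization method. Preprint, version of February 5, 2018.

[9] J.-P. Dussault, M. Haddou, and T. Migot. The new butterfly relaxation method for mathematical programs with complementarity constraints. Preprint hal-01525399, 2016.

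[10] H. Gfrerer and J. V. Outrata. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. arXiv:2106.00519, 2021.

[11] T. Hoheisel, C. Kanzow, and A. Schwartz. Mathematical programs with vanishing constraints: a new regularization approach with strong convergence properties. *Optimization*, 61(6):619–636, 2012.

[12] T. Hoheisel, B. Pablos, A.-A. Pooladian, A. Schwartz, and L. Steverango. A study of one-parameter regularization methods for mathematical programs with vanishing constraints. arXiv:2006.15662, 2020.

[13] C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM Journal on Optimization*, 23(2):770–798, 2013.

[14] P. Mehlitz. Asymptotic stationarity and regularity for nonsmooth optimization problems. arXiv:2006.09734, 2020.

[15] G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.
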